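\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Comparison of Total Variation and Bounded
Lipschitz Distances for Isotropic $s$-Concave Measures, $-\frac12<s<0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Marsiglietti and Pandey that bounds
total variation distance by bounded Lipschitz distance for isotropic
$s$-concave probability measures on $\R^n$, $-\frac12<s<0$. It yields the
stronger estimate $d_{TV}\le 80(1+2s)^{-1/4}\sqrt{n\,d_{BL}}$. Using known
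moment inequalities, we also recover their Wasserstein and entropic
comparisons, under their hypotheses.
\end{abstract}

\section{Introduction}

Convexity often allows a weak quantity to control a strong one. For distances
between probability measures, this was shown by Meckes and Meckes \cite{MM} in
the isotropic log-concave case. Marsiglietti and Pandey \cite{MP} carried
these comparisons over to $s$-concave measures with $s<0$, a class that also
contains heavy-tailed laws, such as the one with density proportional to
$(1+|x|^2)^{-(n+1/|s|)/2}$. The purpose of this note is to simplify the proof
of their comparison between total variation and bounded Lipschitz distances.

Let $\mu$ and $\nu$ be probability measures on $\R^n$ with densities $f$ and
$g$. These two distances are
$$ d_{TV}(\mu,\nu)=\int|f-g|\,dx,\qquad
d_{BL}(\mu,\nu)=\sup_{\|\psi\|_{BL}\le1}\int\psi\,(f-g)\,dx, $$
where $\|\psi\|_{BL}$ is the larger of $\|\psi\|_\infty$ and the Lipschitz
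constant of $\psi$. We also consider the Wasserstein distance
$W_p(\mu,\nu)=\inf\E[|X-Y|^p]^{1/p}$, where the infimum runs over couplings of
$\mu$ and $\nu$, and the relative entropy and Tsallis divergence,
$$ D(\mu\|\nu)=\int f\log\frac fg\,dx,\qquad
T_p(\mu\|\nu)=\frac1{p-1}\left(\int\frac{f^p}{g^{p-1}}\,dx-1\right). $$

One always has $d_{BL}\le d_{TV}\le2$. In the other direction,
\cite[Theorem 3.2]{MP} states that if $\mu$ and $\nu$ are isotropic and
$s$-concave with $-\frac12<s<0$, then
\begin{equation}\label{old}
d_{TV}(\mu,\nu)\le c^{1+n|s|}\,\frac{(1+n|s|)^{2(1+n|s|)}}{\sqrt{1+2s}}\,
\sqrt{n\,d_{BL}(\mu,\nu)}.
\end{equation}
Here and below, $c\ge1$ is a universal constant whose value may change from
line to line.

The proofs in \cite{MM} and \cite{MP} convolve the densities with a Gaussian.
The error is controlled by $\int|\nabla f|$, which Eldan and Klartag \cite{EK}
bounded by $cn$ for isotropic log-concave $f$. Their bound was recently
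reproved by Eskenazis, Giannopoulos and Tziotziou \cite{EGT} through a first
variation formula, and by Wang and Wang \cite{WW} through level sets. Its
extension to $s<0$ in \cite{MP} uses the concentration of information content
\cite{FLM} to compare the density near the origin with its maximum. This is
followed by an approximation by Moreau envelopes, an integration by parts and
an inequality of Ledoux.

We avoid all of these steps by working with the minorant
\begin{equation}\label{erosion}
f_\delta(x)=\inf_{|h|<\delta}f(x+h),\qquad\delta>0,
\end{equation}
in place of a convolution. The sets $\{f_\delta>g\}$ and $\{g_\delta>f\}$ are
always at distance at least $\delta$, so a Lipschitz function separates them.
It then remains to see that $f_\delta$ keeps most of the mass of $f$. A
dilation shows that it keeps a fixed fraction at one scale, and the
Borell--Brascamp--Lieb inequality turns this into the required bound at all
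smaller scales. The maximum of $f$ plays no role. As a result, for
$-\frac12<s<0$, the factor in front of the square root in \eqref{old} is
replaced by $80(1+2s)^{-1/4}$.

Section 2 contains the facts on convex measures that we need, and Section 3
the comparisons. The whole proof of \eqref{old} consists of Lemma \ref{half},
Proposition \ref{inner}, Lemma \ref{separate} and the choice of $\delta$ in
Theorem \ref{main}. We close with brief proofs of the four other comparisons
of \cite{MP}. As in \cite{MP}, those four rest on moment inequalities from
\cite{AGLL}, which we quote without proof.

\section{Preliminaries on convex measures}

\subsection{Definition}

For $\kappa<0$, $\lambda\in(0,1)$ and $a,b>0$, put
$$ M_\kappa^\lambda(a,b)=\left((1-\lambda)a^\kappa+\lambda b^\kappa\right)^{1/\kappa}, $$
and put $M_\kappa^\lambda(a,b)=0$ if $ab=0$. This mean is nondecreasing in
$a$, $b$ and $\kappa$, and is at least $\min(a,b)$. Throughout, $s<0$ and
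$$ r=\frac1{|s|},\qquad \kappa=\frac{s}{1-ns}=-\frac1{n+r}. $$
A probability measure $\mu$ on $\R^n$, or a random vector $X$ with law $\mu$,
is \emph{$s$-concave} if
$\mu((1-\lambda)A+\lambda B)\ge M_s^\lambda(\mu(A),\mu(B))$ for all compact
$A,B$ and all $\lambda\in(0,1)$. It is \emph{isotropic} if it has mean zero
and identity covariance. Both properties pass to $\langle X,\theta\rangle$ for
every unit vector $\theta$.

We use two classical theorems. The first is Borell's characterization
\cite{Bor}: an isotropic $s$-concave measure has a density
$f\colon\R^n\to[0,\infty)$ such that
\begin{equation}\label{concave}
f((1-\lambda)x+\lambda y)\ge M_\kappa^\lambda(f(x),f(y))\ge\min(f(x),f(y))
\end{equation}
for all $x,y\in\R^n$ and $\lambda\in(0,1)$. We always take this version of the
density. The second is the Borell--Brascamp--Lieb inequality \cite{Bor},
\cite{BL}: if $\lambda\in(0,1)$, and $u,v,w\ge0$ are integrable on $\R^n$ with
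$w((1-\lambda)x+\lambda y)\ge M_\kappa^\lambda(u(x),v(y))$ for all $x,y$, then
\begin{equation}\label{BBL}
\int w\ge M_s^\lambda\left(\int u,\int v\right).
\end{equation}

\subsection{A one-dimensional estimate}

For $s\in(-\frac12,0)$, set
$$ \rho=\frac{\sqrt{1+2s}}{16}. $$
As in \cite{K} and \cite{MP}, isotropy enters through Gr\"unbaum's inequality
and a bound on one-dimensional densities. Both follow from the convexity of a
single function. The use of Jensen's inequality below is the known argument
recorded in \cite[Lemma 2.4]{MP}.

\begin{lemma}\label{half}
Let $s\in(-\frac12,0)$, and let $\xi$ be an isotropic $s$-concave random
variable in $\R$. Then $\P(\xi\ge\rho)\ge\frac18$.
\end{lemma}

\begin{proof}
Let $G(x)=\P(\xi\ge x)$. By $s$-concavity, $G^s$ is convex. Since $G(\xi)$ is
uniform on $(0,1)$, Jensen's inequality gives
$G(0)^s\le\E[G(\xi)^s]=\frac1{1+s}$. As $r>2$, we get
$G(0)\ge(1-\frac1r)^r\ge\frac14$.

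Let $x$ be an interior point of the support of $\xi$. The density is
continuous at $x$, with some value $a=-G'(x)>0$. Since $G^s$ lies above its
tangent at $x$, for $u\ge0$,
$$ G(x+u)^s\ge G(x)^s\left(1+\frac{au}{rG(x)}\right)
\ge G(x)^s\left(1+\frac{au}r\right). $$
Thus $\P(\xi\ge x+u)\le\P(\xi\ge x)(1+au/r)^{-r}$. Adding the same bound for
$-\xi$ at $-x$ gives $\P(|\xi-x|\ge u)\le(1+au/r)^{-r}$, so
$$ 1\le\E[(\xi-x)^2]\le\int_0^\infty\frac{2u\,du}{(1+au/r)^r}
=\frac2{a^2(1+s)(1+2s)}\le\frac4{a^2(1+2s)}. $$
Hence the density is at most $2/\sqrt{1+2s}=1/(8\rho)$, and
$G(\rho)\ge G(0)-\frac18\ge\frac18$.
\end{proof}

\subsection{$L^1$-approximation of the density from below}

The function $f_\delta$ of \eqref{erosion} satisfies $0\le f_\delta\le f$. It
is measurable, because each set $\{f_\delta<a\}$ is a union of open balls. It
is the functional form of an inner parallel body, and the last step of the
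next proof imitates the classical fact that the volume radius of inner
parallel bodies is concave. See \cite[Lemma 6.7]{BC} for a similar use of the
Borell--Brascamp--Lieb inequality, and \cite{LV} for a related minorant of
log-concave densities.

\begin{prop}\label{inner}
Let $s\in(-\frac12,0)$, and let $f$ be the density of an isotropic $s$-concave
measure $\mu$ on $\R^n$. Then, for all $\delta>0$,
$$ \|f-f_\delta\|_{L^1}\le\frac{12\,n\,\delta}{\rho}. $$
\end{prop}

\begin{proof}
Let $t=\inf_{|y|<\rho}f(y)$. If $|y|<\rho$, the convex set $\{f>f(y)\}$ does
not contain $y$. So there is a unit vector $\theta$ with
$\langle x,\theta\rangle\le\langle y,\theta\rangle<\rho$ for all $x$ in this
set, and Lemma \ref{half} gives $\mu(f\le f(y))\ge\frac18$. Letting $f(y)$
decrease to $t$, we obtain
\begin{equation}\label{level}
\mu(f\le t)\ge\frac18.
\end{equation}

Put $\eps=\frac1{2n}$ and $\delta_0=\eps\rho$. If $f(x)\le t$ and $|y|<\rho$,
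then $f((1-\eps)x+\eps y)\ge f(x)$ by \eqref{concave}. This says that
$f_{\delta_0}((1-\eps)x)\ge f(x)$ on $\{f\le t\}$. Integrating,
$$ \int f_{\delta_0}\ge(1-\eps)^n\mu(f\le t)\ge\frac1{16}. $$

Now write $\delta=\lambda\delta_0$. The claim is that
$\int f_\delta\ge1-6\lambda$, so we may assume $\lambda<1$. Applying
\eqref{concave} to $x$ and $y+h$, and taking the infimum over $|h|<\delta_0$,
we get
$$ f_\delta((1-\lambda)x+\lambda y)\ge M_\kappa^\lambda(f(x),f_{\delta_0}(y)),
\qquad x,y\in\R^n. $$
Therefore, by \eqref{BBL},
\[ \int f_\delta\ge M_s^\lambda\left(1,\tfrac1{16}\right)
\ge M_{-1/2}^\lambda\left(1,\tfrac1{16}\right)
=(1+3\lambda)^{-2}\ge1-6\lambda. \qedhere \]
\end{proof}

\subsection{Maximum of the density and moment inequalities}

This subsection is needed only for Theorems \ref{wass} and \ref{entropy}. A
reader interested in \eqref{old} may go directly to Section 3. The first
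statement sharpens \cite[Proposition 2.6]{MP}.

\begin{prop}\label{max}
Let $s\in(-\frac12,0)$, and let $f$ be the density of an isotropic $s$-concave
measure on $\R^n$. Then
$$ \|f\|_\infty\le\left(c\,(1+n|s|)\sqrt{\frac n{1+2s}}\right)^n. $$
\end{prop}

\begin{proof}
Let $t$ be as in \eqref{level}, which forces $t>0$. Since $f\ge t$ on a ball
of radius $\rho$, we have $t\le(\sqrt n/\rho)^n$. Fix $z$ with $f(z)>0$, and
write $f(z)=t\,b^{-(n+r)}$. If $f(x)\le t$, then \eqref{concave} gives
$f(\frac{x+7z}8)\ge(\frac{1+7b}8)^{-(n+r)}f(x)$. Integrating in $x$ and using
\eqref{level}, we get $8^n\ge\frac18(\frac{1+7b}8)^{-(n+r)}$. With
$a=\frac{r-1}{n+r}\in(0,1)$, this reads $7b\ge8^a-1$. By concavity of
$u\mapsto u^a$, it follows that $b\ge a\,8^{a-1}$. Hence
$$ \frac{f(z)}t\le8^{n+1}\left(1+\frac{n+1}{r-1}\right)^{(r-1)+(n+1)}
\le\left(\frac{8e}a\right)^{n+1}\le\big(16e(1+n|s|)\big)^{n+1}. $$
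The result follows, as $1+n|s|\le2^n$.
\end{proof}

Set $N=\max\{\sqrt n,\frac1{|s|}\}$ and $C(p,s)=p(1-p|s|)^{-1/p}$. The latter
agrees up to a factor $2$ with the constant of the same name in \cite{MP}. By
\cite[Lemma 7.3 and the proof of Corollary 5.4]{AGLL}, an isotropic
$s$-concave $X$ in $\R^n$ satisfies
\begin{equation}\label{moments}
\E[|X|^p]^{1/p}\le c\,C(p,s)\sqrt n\quad(1\le p<r),\qquad
\E[|X|^{r/2}]^{2/r}\le cN.
\end{equation}
(For $r\le4$ the second bound is immediate from isotropy.) Let $q\ge1$ and
$\alpha\in(1,2]$ with $\alpha q<r$, and write $\alpha'=\frac\alpha{\alpha-1}$.
For $k=q+\frac r{2\alpha'}$, H\"older's inequality then gives
\begin{equation}\label{kth}
\E[|X|^k]\le\E[|X|^{\alpha q}]^{1/\alpha}\,\E[|X|^{r/2}]^{1/\alpha'}
\le c^k\left(C(\alpha q,s)\sqrt n\right)^qN^{k-q}.
\end{equation}
When $\alpha q=2$, isotropy allows us to drop the factor $C(\alpha q,s)$.

\section{Main results and proofs}

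We begin with a lemma that requires neither convexity nor smoothness. It plays
the role of the Hardy--Landau--Littlewood inequalities (see \cite{BKZ}), which
bound total variation by a weak distance and a norm of the derivative.

\begin{lemma}\label{separate}
Let $\mu$ and $\nu$ be probability measures with densities
$f,g\colon\R^n\to[0,\infty)$. For all $\delta\in(0,2]$,
$$ d_{TV}(\mu,\nu)\le\frac2\delta\,d_{BL}(\mu,\nu)
+2\|f-f_\delta\|_{L^1}+2\|g-g_\delta\|_{L^1}. $$
\end{lemma}

\begin{proof}
Let $A=\{f_\delta>g\}$ and $B=\{g_\delta>f\}$. If $x\in A$ and $y\in B$, then
$|x-y|\ge\delta$, since otherwise
$$ g(x)<f_\delta(x)\le f(y)<g_\delta(y)\le g(x). $$
Let $\psi=\max\{1-\frac2\delta\dist(\cdot,A),-1\}$, with $\psi=-1$ if $A$ is
empty. Then $|\psi|\le1$, $\|\psi\|_{BL}\le\frac2\delta$, $\psi=1$ on $A$ and
$\psi=-1$ on $B$. Outside $A$ we have $(f-g)_+\le f-f_\delta$, and outside $B$
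we have $(g-f)_+\le g-g_\delta$. So, at every point,
$$ |f-g|-\psi\,(f-g)=(1-\psi)(f-g)_++(1+\psi)(g-f)_+
\le2(f-f_\delta)+2(g-g_\delta). $$
Integrating gives the result.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $s\in(-\frac12,0)$. Any two isotropic $s$-concave probability measures
$\mu$ and $\nu$ on $\R^n$ satisfy
$$ d_{TV}(\mu,\nu)\le\frac{80}{(1+2s)^{1/4}}\sqrt{n\,d_{BL}(\mu,\nu)}. $$
\end{theorem}

\begin{proof}
We may assume $\mu\ne\nu$, so that $d=d_{BL}(\mu,\nu)\in(0,2]$. Let
$L=12n/\rho=192\,n/\sqrt{1+2s}$ and $\delta=\sqrt{d/(2L)}\le1$. By Lemma
\ref{separate} and Proposition \ref{inner},
$$ d_{TV}(\mu,\nu)\le\frac{2d}\delta+4L\delta=4\sqrt{2Ld}, $$
and $4\sqrt{384}<80$.
\end{proof}

\begin{remark}
Since $0<1+2s<1$, Theorem \ref{main} implies \eqref{old} with $c=80$, for all
$n\ge1$ and all $s\in(-\frac12,0)$. A log-concave measure is $s$-concave for
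every $s<0$, so the theorem also contains \cite[Proposition 1]{MM}.
\end{remark}

We turn to the other comparisons. The next statement gives
\cite[Theorems 3.4 and 3.6]{MP}. The truncation in part (i) is that of
\cite{MM}.

\begin{theorem}\label{wass}
Let $\mu$ and $\nu$ be isotropic $s$-concave probability measures on $\R^n$.
\begin{enumerate}
\item[(i)] If $s\in(-\frac12,0)$ and $\tau=\frac1{1+4|s|}$, then
$$ W_1(\mu,\nu)\le c\sqrt n\left(\frac N{\sqrt n}\right)^\tau d_{BL}(\mu,\nu)^\tau. $$
\item[(ii)] If $1\le p<q$, $\alpha\in(1,2]$, $s\in(-\frac1{\alpha q},0)$ and
$\tau=\frac1{1+2|s|\alpha'(q-p)}$, then
$$ W_q(\mu,\nu)\le c\left(C(\alpha q,s)\sqrt n\right)^{1-\tau}
N^{\tau(q-p)/q}\,W_p(\mu,\nu)^{\tau p/q}. $$
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Assume $d=d_{BL}(\mu,\nu)>0$. Let $k=1+\frac r4$, so that
$\tau=1-\frac1k$. By \eqref{kth} with $q=1$ and $\alpha=2$, the $k$-th moments
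of $\mu$ and $\nu$ are at most $m^k$, where $m=c\sqrt n(N/\sqrt n)^\tau\ge1$.
If a $1$-Lipschitz function vanishes at $0$, truncating it at the levels
$\pm R$ changes its value at $x$ by at most $(|x|-R)_+\le|x|^kR^{1-k}$. By
Kantorovich duality, $W_1(\mu,\nu)\le Rd+2m^kR^{1-k}$ for all $R\ge1$. The
choice $R=m(2/d)^{1/k}$ gives $W_1(\mu,\nu)\le4md^\tau$.

(ii) Let $k=q+\frac r{2\alpha'}$, so that $q=\tau p+(1-\tau)k$. For any
coupling $(X,Y)$, H\"older's inequality gives
$$ \E[|X-Y|^q]\le\E[|X-Y|^p]^\tau\,\E[|X-Y|^k]^{1-\tau}. $$
Bound the last factor by Minkowski's inequality and \eqref{kth}, and take the
infimum over couplings. The result follows from $k(1-\tau)\le q$ and
$(k-q)(1-\tau)=\tau(q-p)$.
\end{proof}

The last statement implies \cite[Theorems 3.8 and 3.9]{MP}. Its proof needs no
estimate on the variance of $\log f$.

\begin{theorem}\label{entropy}
Let $\gamma_n$ be the standard Gaussian measure on $\R^n$, and let
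$\mu\ne\gamma_n$ be isotropic and $s$-concave. Let $\alpha\in(1,2]$ and
$d=d_{TV}(\mu,\gamma_n)$.
\begin{enumerate}
\item[(i)] If $s\in(-\frac1{2\alpha},0)$ and $\tau=\frac1{1+4|s|\alpha'}$, then
$$ D(\mu\|\gamma_n)\le cn\log(\alpha'n)\,d
+\frac{cn}{(1-2\alpha|s|)^{(1-\tau)/\alpha}}
\left(\frac N{\sqrt n}\right)^{2\tau}d^\tau. $$
\item[(ii)] If $s\in(-\frac12,0)$, $p>1$ and
$M=\int e^{\alpha(p-1)|x|^2/2}\,d\mu(x)<\infty$, then
$$ T_p(\mu\|\gamma_n)\le\frac{K^{p-1}}{p-1}\left[\sqrt{d+d^2}
+M^{1/\alpha}\left(\frac{cN\sqrt{p-1}}{\sqrt{\log(1+1/d)}}\right)^{\frac1{2|s|\alpha'}}\right], $$
where $K=\big(c(1+n|s|)\sqrt{n/(1+2s)}\big)^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f$ and $\phi$ be the densities of $\mu$ and $\gamma_n$, and let $X$ have
law $\mu$. Put $w=f/\phi$ and $u=(f-\phi)_+$, so that $u\le f$ and
$\int u\le d$. By Proposition \ref{max}, $e\,w(x)\le Ke^{|x|^2/2}$ once the
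constant in $K$ is large enough.

(i) Let $k=2+\frac r{2\alpha'}$, so that $\tau=1-\frac2k$. From
$w\log w\le(w-1)_+\log(ew)$ and H\"older's inequality,
$$ D(\mu\|\gamma_n)\le\int u(x)\left(\log K+\frac{|x|^2}2\right)dx
\le d\log K+\E[|X|^k]^{2/k}d^\tau. $$
Since $1+2s>1/\alpha'$ and $\alpha'\ge2$, we have
$\log K\le cn\log(\alpha'n)$. Now apply \eqref{kth} with $q=2$.

(ii) From $w^p-1\le p(w-1)_+w^{p-1}$ and $p\le e^{p-1}$,
$$ (p-1)T_p(\mu\|\gamma_n)\le K^{p-1}\int u(x)\,e^{(p-1)|x|^2/2}\,dx. $$
Let $R=\sqrt{\log(1+1/d)/(p-1)}$. The integral over $\{|x|\le R\}$ is at most
$\sqrt{d+d^2}$. By H\"older's inequality, the rest is at most
$M^{1/\alpha}\P(|X|>R)^{1/\alpha'}$. Finally, $\P(|X|>R)\le(cN/R)^{r/2}$ by
\eqref{moments} and Markov's inequality.
\end{proof}

\end{document}
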